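\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{deff}{Definition}

\begin{document}
\title[Baseline variance under monotonicity]{The baseline variance of rare-event estimation under monotonicity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A probability $P(g({\bf X})\le0)$, known to be at most $p$, is to be estimated from $n$ calls to a monotonic function $g$ of $d$ independent inputs. The best possible mean squared error, which is the monotonic counterpart of the Monte Carlo variance $p/n$, is studied jointly in $n$, $d$ and $p$. With $L=\log(1/p)$, it is governed by the single number $u=(d-1)(n^{1/(d-1)}-1)/\sqrt{L(d+L)}$. Above a universal value of $u$ it equals $p^2/(nu^2)$ up to universal constants, and an unbiased estimator attains it. For small $u$ it is the smaller of $p^2$ and $p^{1+\Theta(u)}/n$ if $e^{-d}\le p\le d^{-4}$, and the smaller of $p^2$ and $p^2e^{\Theta(d/u)}/n$ if $p\le e^{-d}$. Two critical dimensions follow for rare events in high dimension. Robust estimation is possible up to $d\asymp\log^2n/L$, and Monte Carlo can be accelerated exactly when $d=o(L\log^2n)$. Both can lie far beyond the dimension $\log n$ at which deterministic bounds become useless.

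\medskip
On \'etudie, conjointement en le budget $n$, la dimension $d$ et la raret\'e $p$, la plus petite erreur quadratique avec laquelle une probabilit\'e de d\'efaillance peut \^etre estim\'ee lorsque le code est monotone. On en d\'eduit jusqu'\`a quelle dimension une estimation robuste existe, et jusqu'\`a laquelle la m\'ethode de Monte Carlo peut \^etre acc\'el\'er\'ee.
\end{abstract}
\maketitle

\section{Introduction}

Reliability studies often come down to computing
\[
P(g({\bf X})\le0)=\int_{\U}\1_{\{g({\bf x})\le0\}}\,d{\bf x},\qquad \U=[0,1]^d,
\]
where $g$ is an expensive computer code. If this probability is about $p$, the Monte Carlo (MC) estimator based on $n$ calls has variance about $p/n$, so its relative error explodes as $p\to0$. An estimator whose mean squared error is $O(p^2/n)$ will be called \emph{robust}.

\citet{B12} asked what becomes of $p/n$ when $g$ is monotonic. Each call then settles the sign of $g$ on a whole box, which gives deterministic bounds $p_n^-\le p\le p_n^+$ \citep{R09}. He sampled the unsettled region uniformly, and proposed the inverse Fisher information $J_n^{-1}$ of this experiment as a baseline variance. He also observed that the gain fades quickly as $d$ grows, and left open the search for better unbiased estimators. Later developments can be found in \citet{BKM} and \citet{B24}.

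The optimality results that we know treat the three parameters separately. For bounded monotonic integrands and fixed $d$, \citet{P93} found the best rate in $n$, with constants depending on $d$. For large $d$, deterministic methods need exponentially many calls \citep{HNW}. Randomized ones approximate the integrand within $\varepsilon$ from $\exp(\tilde O(\sqrt d/\varepsilon))$ calls \citep{BT,K19}, an absolute guarantee which says little about a small $p$. For rare monotonic events, \citet{A21} obtain conservative estimates. On the discrete cube, \citet{RV} prove lower bounds for probabilities that are polynomially small in $d$.

This article bounds the smallest achievable error from both sides, with constants that depend on none of $n$, $d$ and $p$. The answer differs greatly from $J_n^{-1}$. In a wide range of dimensions $J_n^{-1}$ is no better than $p/n$, while the true baseline is at most of order $p^2/n$. Beyond that range the exponent of $p$ slides from $2$ to $1$. At the customary budget $n\asymp1/p$, monotonicity keeps helping until $d\asymp\log^3(1/p)$.

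Section \ref{material} sets the framework and introduces two tools. Section \ref{main} states the main result. Section \ref{estimators} describes the estimators behind the upper bounds, and a discussion of what remains open ends the article. Proofs are given in the Appendices.

\section{Material}\label{material}

\subsection{Working assumptions and definitions}

Throughout, $n,d\ge2$. The letters $c,C$ denote positive universal constants which may change from line to line, and $\asymp$ means equality up to such constants. Unmarked integrals are taken over $\U$.

\medskip\noindent{\bf Assumption 1.} The function $g:\U\to\R$ is nondecreasing in each variable, and ${\bf X}$ is uniform on $\U$.

\medskip\noindent{\bf Assumption 2.} The failure set $A=\{g\le0\}$ satisfies $\Vol(A)\le p$, where $0<p\le1/2$.

\medskip
Thus $A$ is an arbitrary \emph{lower set} for the coordinatewise order, and nothing is assumed about its boundary. Other independent inputs reduce to this case through their quantile functions.

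\begin{deff}
An \emph{$n$-estimator} is a randomized sequential procedure which calls $g$ at most $n$ times and returns a number $\hat p$. It may use $p$. The \emph{baseline variance} is
\[
V=V_n(p,d)=\inf_{\hat p}\ \sup_g\ \E\big[(\hat p-\Vol(A))^2\big],
\]
where $\hat p$ ranges over $n$-estimators and $g$ satisfies Assumptions 1 and 2.
\end{deff}

The constant estimator $0$ and the MC estimator give $V\le\min(p^2,p/n)$. Set
\[
L=\log(1/p),\qquad \Lambda=\sqrt{L(d+L)},\qquad \kappa=(d-1)\big(n^{1/(d-1)}-1\big),\qquad u=\kappa/\Lambda .
\]
Always $\Lambda\ge1$ and $\kappa\ge\log n$. Moreover $\kappa\asymp\log n$ when $\log n\le Cd$, and $\kappa\asymp dn^{1/(d-1)}$ when $\log n\ge cd$. In the metric defined next, $1/\kappa$ will be the precision with which the limit state surface can be located, and $1/\Lambda$ the displacement of that surface which can double the failure probability.

\subsection{A signed distance to the limit state surface}

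Let $h(x)=-x\log x-(1-x)\log(1-x)$. For a parameter $a\ge0$, put
\[
v(x)=h(x)+a\,x(1-x)^{2/3},\qquad y(x)=\int_{1/2}^x\frac{dt}{v(t)} .
\]
The function $v$ is concave and $y(0^+)=-\infty$. Unless stated otherwise, $a=0$. A point ${\bf x}$ is identified with ${\bf y}=(y(x_i))_i$, so that $A$ becomes a lower set of $\R^d$. Distances and Lipschitz constants refer to the sup norm in ${\bf y}$, and
\[
|\nabla G|=\sum_i|\partial G/\partial y_i|=\sum_iv(x_i)\,|\partial G/\partial x_i| .
\]
A $1$-Lipschitz function satisfies $|\nabla G|\le1$ almost everywhere. With ${\bf e}=(1,\dots,1)$, define
\[
\tau({\bf y})=\inf\{t\in\R:\ {\bf y}-t{\bf e}\in A\}.
\]
This function is $1$-Lipschitz, or identically infinite in trivial cases, and $\{\tau<0\}\subset A\subset\{\tau\le0\}$.

\begin{lemma}\label{growth}
There is a universal $C_1\ge1$ such that, if $\Vol(A)\le p$ and $0\le a\le1+L/d$,
\[
\Vol\{\tau\le r\}\le2p\,e^{C_1\Lambda r}\quad(r\ge0),\qquad
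\int e^{-\lambda|\tau|}\le\frac{6C_1p\Lambda}{\lambda}\quad(\lambda\ge2C_1\Lambda).
\]
\end{lemma}

\subsection{A finite dictionary}

\begin{proposition}\label{dico}
Let $\eta\in(0,1)$ and $J\ge\log(2d)$. There is a set $\mathcal D$ of bounded functions with $\log|\mathcal D|\le e^{C_\eta J}$, where $C_\eta$ depends only on $\eta$, having the following property. For every Lipschitz $G$ with $0\le G\le e^J$ and $|\nabla G|\le e^J$, some $\hat G\in\mathcal D$ satisfies
\[
\int|G-\hat G|\le\eta\Big(\int G+\frac1J\int|\nabla G|+e^{-J}\Big).
\]
\end{proposition}

The error is relative to $\int G$, which matters for rare events. The closest published statement is the Fourier concentration theorem of \citet{KKLMS}, which has $J\log J$ in the exponent. That logarithm would shift both critical dimensions, so a full proof is given in Appendix \ref{supp}.

\section{The baseline variance}\label{main}

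\begin{theorem}\label{thm}
There are universal constants $c,C>0$ and $u_1\ge1$ such that the following holds for all $n,d\ge2$ and $0<p\le1/2$.
\begin{enumerate}
\item[(i)] If $u\ge u_1$, then
\[
c\,\frac{p^2}{nu^2}\le V\le C\,\frac{p^2}{nu^2},
\]
and the upper bound is attained by an unbiased estimator.
\item[(ii)] If $u\le u_1$ and $e^{-d}\le p\le d^{-4}$, then
\[
c\min\Big\{p^2,\frac{p^{1+Cu}}n\Big\}\le V\le C\min\Big\{p^2,\frac{p^{1+cu}}n\Big\}.
\]
The lower bound does not require $p\le d^{-4}$.
\item[(iii)] If $u\le u_1$ and $p\le e^{-d}$, then
\[
cp^2\min\Big\{1,\frac{e^{d(c/u-1)_+}}n\Big\}\le V\le Cp^2\min\Big\{1,\frac{e^{Cd/u}}n\Big\}.
\]
\end{enumerate}
\end{theorem}

In explicit terms, (i) reads
\[
V\asymp\frac{p^2L(d+L)}{d^2\,n^{1+2/(d-1)}}\quad\text{if } d\le\log n,
\qquad
V\asymp\frac{p^2\,dL}{n\log^2n}\quad\text{if } d\ge\log n.
\]
The two critical dimensions are as follows.

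\begin{corollary}\label{cor}
{\rm(a)} Let $1/p\le n\le e^d$. If $d\le c\log^2n/L$, then $V\le Cp^2/n$. If $d\ge C\log^2n/L$, then $V\ge cp^{3/2}/n$.

{\rm(b)} Along any sequence of parameters with $np\ge1$ and $e^{-d}\le p\le d^{-4}$, one has $V=o(p/n)$ if and only if $d=o(L\log^2n)$.
\end{corollary}

Recall that $J_n=\sum_{k=1}^n\E[(p-p^-_{k-1})^{-1}(p^+_{k-1}-p)^{-1}]$ when $\Vol(A)=p$, where $p_k^-$ and $1-p_k^+$ are the volumes dominated by the failure points and by the safe points after $k$ calls \citep{B12}.

\begin{proposition}\label{mle}
If $n/p\le e^{cd}$, there is a lower set of volume $p$ for which $J_n^{-1}\ge p/(8n)$.
\end{proposition}

Hence, in the range $C\sqrt{dL}\le\log n\le cd-L$, the worst case of $J_n^{-1}$ exceeds $V$ by a factor of at least $c/p$.

\section{Two unbiased estimators}\label{estimators}

\subsection{A soft non-dominated region}

Suppose that a pilot run has produced a guess $\hat A$ of $A$ and a weight $w\ge0$ which is positive on $A\triangle\hat A$. Draw ${\bf x}_1,\dots,{\bf x}_{n'}$ independently with density $w/\int w$, and set
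\begin{equation}\label{IS}
\hat p=\Vol(\hat A)+\frac{\int w}{n'}\sum_{k=1}^{n'}\frac{\1_A({\bf x}_k)-\1_{\hat A}({\bf x}_k)}{w({\bf x}_k)} .
\end{equation}
This estimator is unbiased. Its conditional variance is at most $\frac1{n'}\int w\int_{A\triangle\hat A}w^{-1}$, so
\begin{equation}\label{ISvar}
\Var[\hat p]\le\frac{\E[S^2]}{4n'},\qquad S=\int w+\int_{A\triangle\hat A}\frac1w .
\end{equation}
Deterministic bounds correspond to taking for $w$ the indicator of the non-dominated region. A far thinner region will do if $\hat A$ may occasionally be wrong outside it.

\begin{proposition}\label{pilot}
Let $\lambda\ge\log(2d)$. From at most $e^{C\lambda}$ calls at independent uniform points, one can build $\hat A$ and $w>0$ such that, for every lower set $A$,
\[
\E[S^2]^{1/2}\le C\int e^{-\lambda\min(|\tau|,1)} .
\]
\end{proposition}

In high dimension this is applied to $\U$ itself. In low dimension it is applied in each cell of a grid that the limit state surface crosses.

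\begin{proposition}\label{upper1}
The upper bounds in Theorem \ref{thm}{\rm(i)} and {\rm(iii)} hold. The first is attained by an estimator of the form \eqref{IS}.
\end{proposition}

\subsection{Walking in an enlarged failure set}\label{walk}

When $u$ is small, most of $A$ may escape the pilot run. Monotonicity still gives access to an enlarged set $B=A+2r{\bf e}$, since one call decides whether a point belongs to it. Take
\[
r=\frac{L}{100C_1\Lambda},\qquad \delta=\min(r,1/d),\qquad T=\lceil p^{-0.9}\rceil .
\]
Let $f$ be the density of ${\bf y}$, and let $\xi$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. One replicate consists of the following steps.
\begin{enumerate}
\item Draw ${\bf y}_0$ from $f$, and stop if ${\bf y}_0\notin B$.
\item For $t=1,\dots,T-1$, propose ${\bf y}'={\bf y}_{t-1}+\delta\xi$. Move there with probability $\frac12\1_B({\bf y}')\min\{1,f({\bf y}')/f({\bf y}_{t-1})\}$, and stay otherwise.
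\item For a set $H\subset\U$, record $Z_H=\1_B({\bf y}_0)\,T^{-1}\sum_{t<T}\1_{A\setminus H}({\bf y}_t)$.
\end{enumerate}
This is one stage of subset simulation \citep{AB}. By stationarity $\E[Z_H]=\Vol(A\setminus H)$, while $\Vol(A\cap H)$ can be estimated by uniform sampling in $H$.

The chain need not mix, and no mixing is assumed. The analysis rests on a dichotomy: each part of $A$ is either diluted by the walk, which lowers the variance, or lies in a small set $H$ that a pilot run can find.

\begin{proposition}\label{upper2}
The upper bound in Theorem \ref{thm}{\rm(ii)} holds. It is attained by an unbiased estimator whenever $n\ge p^{-0.99}$.
\end{proposition}

\section{Discussion}

Deterministic bounds capture only part of what monotonicity offers. They can be void once $d$ is a large multiple of $\log(n/p)$, whereas a statistical gain persists up to $d\asymp L\log^2n$. Three limitations remain.

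\medskip\noindent\emph{Moderately rare events.} If $u<u_1$ and $p>\max(d^{-4},e^{-d})$, only the lower bound of (ii) is proved. In that corner $V$ is determined only within a factor $C/p\le Cd^4$. The restriction comes from the number of steps that the walk needs.

\medskip\noindent\emph{Constants in the exponents.} In (ii) and (iii) the exponents match only up to constants. In particular, the transition to (i) is located within a constant factor in $u$, but its shape is not described.

\medskip\noindent\emph{Implementation.} Only calls to $g$ are counted. The pilot runs search enormous lists, and the constants are large. The results say what can be achieved, and practical versions of the estimators remain to be found.

\appendix
\section{Proofs}

Write $z_i=\log(1/x_i)$ and $|{\bf z}|=\sum_iz_i$. Under the uniform law the $z_i$ are independent standard exponential variables.

\begin{proof}[{\bf Proof of Lemma \ref{growth}}]
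The variable $y(X_i)$ has density $\phi=v\circ y^{-1}$. Extended by zero, $\phi$ is absolutely continuous on $\R$, and $\phi'/\phi=v'(x)$. Since $\{\tau\le r\}=\{\tau\le0\}+r{\bf e}$, the function $F(r)=\Vol\{\tau\le r\}$ is absolutely continuous, with $F(0)=\Vol(A)$ and
\[
F'(r)=\E[\Sigma\,\1_{\{\tau\le r\}}],\qquad \Sigma=\sum_iv'(X_i).
\]
The variable $h'(X_1)$ is standard logistic, so $\log\E[e^{\theta h'(X_1)}]\le C\theta^2$ for $|\theta|\le1/2$. The derivative $b$ of $x(1-x)^{2/3}$ is centered, square integrable and at most $1$, so $\log\E[e^{\theta b(X_1)}]\le C\min(\theta,\theta^2)$ for $\theta\ge0$.

Take $\theta=L/(4\Lambda)\le1/4$. By the Cauchy--Schwarz inequality, and separating the cases $L\le d$ and $L\ge d$,
\[
\log\E[e^{\theta\Sigma}]\le Cd\theta^2+Cd\min(a\theta,a^2\theta^2)\le C_0L .
\]
With $t=(C_0+1)L/\theta$, this gives
\[
F'\le tF+\E[(\Sigma-t)_+]\le tF+p/\theta\le C_1\Lambda(F+p).
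\]
Hence $F(r)+p\le2pe^{C_1\Lambda r_+}$ and $F'(r)\le2C_1\Lambda pe^{C_1\Lambda r_+}$ on $\R$. Both claims follow.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pilot}}]
Truncate $\tau$ to $[-1,1]$ and let $W=e^{-\lambda|\tau|}$. For a $1$-Lipschitz $\sigma$ with values in $[-1,1]$, put
\[
G_\pm=We^{\pm\lambda(\tau-\sigma)},\qquad \Phi(\sigma)=\int(G_++G_-)\ge2e^{-\lambda}.
\]
One has $G_\pm\le e^{2\lambda}$ and $|\nabla G_\pm|\le3\lambda G_\pm$. Proposition \ref{dico}, with $J=5\lambda$ and $\eta=10^{-3}$, gives $\hat G_\pm\in\mathcal D$ with total $L^1$ error at most $3\eta\Phi(\sigma)$.

Among the $1$-Lipschitz functions $\sigma'$ with values in $[-1,1]$ and $|\sigma'-\sigma|\le2/\lambda$, choose a minimizer of
\[
\int\hat G_+e^{-\lambda(\sigma'-\sigma)}+\hat G_-e^{\lambda(\sigma'-\sigma)} .
\]
It exists by the Arzel\`a--Ascoli theorem, and depends only on $\sigma$ and $\hat G_\pm$. The criterion differs from $\Phi(\sigma')$ by at most $3e^2\eta\Phi(\sigma)$. The pointwise median $\sigma^*$ of $\sigma-2/\lambda$, $\tau$ and $\sigma+2/\lambda$ is a competitor, and $|\tau-\sigma^*|=(|\tau-\sigma|-2/\lambda)_+$. Therefore
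\[
\Phi(\sigma')\le\Phi(\sigma^*)+6e^2\eta\Phi(\sigma)\le2\int W+(e^{-2}+6e^2\eta)\Phi(\sigma)\le2\int W+\tfrac12\Phi(\sigma).
\]
Start from $\sigma=0$, for which $\Phi\le2e^\lambda\int W$. After $\lceil2\lambda\rceil$ rounds, $\Phi(\sigma)\le6\int W$. The final $\sigma$ is determined by the dictionary elements used. It thus belongs to a list $\mathcal T$, independent of $A$, with $\log|\mathcal T|\le e^{C\lambda}$.

To each $\sigma\in\mathcal T$ attach $\hat A=\{\sigma\le0\}$ and $w=e^{-\lambda|\sigma|}$. Then $w\le We^{\lambda|\tau-\sigma|}$ everywhere. On $A\triangle\hat A$ one has $|\tau|+|\sigma|=|\tau-\sigma|$, so that $1/w=We^{\lambda|\tau-\sigma|}$. Thus $S\le2\Phi(\sigma)$, and $\min_{\mathcal T}S\le12\int W$.

Finally, estimate $\int_{A\triangle\hat A}w^{-1}$ from $n_0$ uniform points, and select the $\sigma\in\mathcal T$ with the smallest estimated $S$. The summands lie in $[0,e^\lambda]$. By Hoeffding's inequality and a union bound, the largest estimation error has $L^2$ norm at most $Ce^\lambda(\log(2|\mathcal T|)/n_0)^{1/2}$. This is at most $e^{-\lambda}\le\int W$ for some $n_0\le e^{C\lambda}$.
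\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{upper1}}]
Half of the budget goes to the pilot run and half to \eqref{IS}. A large constant $C_2$ is fixed in step 2, and $u_1$ is chosen afterwards.

\medskip\noindent{\bf 1.} Suppose $n<C_2^{d-1}$, so that $\kappa\asymp\log n$. If $u\le u_1$, then $V\le p^2\le p^2e^{Cd/u}/n$. If $u\ge u_1$, take $\lambda=c\log n$. For $c$ small and $u_1$ large, Proposition \ref{pilot} uses at most $n/2$ calls, and $\lambda\ge2C_1\Lambda\ge\max(2L,\log(2d))$. By Lemma \ref{growth},
\[
\E[S^2]^{1/2}\le C(e^{-\lambda}+p\Lambda/\lambda)\le Cp/u,
\]
and \eqref{ISvar} concludes.

\medskip\noindent{\bf 2.} Suppose $n\ge C_2^{d-1}$, and let $m=\lfloor n^{1/(d-1)}/C_2\rfloor$, so that $dm\ge c\kappa$. Use $a=1+L/d$ and the coordinates $t_i=\int_{x_i}^1ds/v(s)\le(z_i+3)/a$. Cut $\R_+^d$ into unit cubes with lower corners ${\bf k}\in\mathbb Z_+^d$. For $j\ge1$, shell $j$ consists of the cubes with $8(j-1)d\le\sum k_i<8jd$. It has at most $(Cj)^{d-1}$ cubes and lies in the lower set $O_j=\{\sum t_i\ge8(j-1)d\}$ of $\U$. For $j\ge2$, the bound $P(|{\bf z}|\ge s)\le2^de^{-s/2}$ gives
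\[
\Vol(O_j)\le P\big(|{\bf z}|\ge5(j-1)(d+L)\big)\le p_j:=e^{-(j-1)(d+L)} .
\]

For $j\le j^*=\lfloor m^{1/3}\rfloor$, cut each cube of shell $j$ into cells of side $1/m_j$, where $m_j=\lfloor m/j^3\rfloor$. Walking along the staircase in each two-dimensional slice finds the sign of $g$ at all grid nodes of the cube with at most $2(m_j+1)^{d-1}$ calls. Call a cell \emph{mixed} if exactly one of its two extreme corners is in $A$. Each diagonal holds at most one mixed cell, so a cube holds at most $dm_j^{d-1}$.

Define $(\hat A,w)$ as follows.
\begin{itemize}
\item On a cell that is not mixed, $A$ is known. Take $\hat A=A$ and $w=0$.
\item Map each mixed cell $Q$ onto $\U$, affinely in ${\bf x}$, and apply Proposition \ref{pilot} with $\lambda=2d$.
\item Beyond shell $j^*$, take $\hat A=\emptyset$ and $w=1$.
\end{itemize}
The total cost is at most $\sum_j(Cm/j^2)^{d-1}\le n/2$ if $C_2$ is large.

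\medskip\noindent{\bf 3.} Let $Q$ be a mixed cell of shell $j$. Let $\tau_Q$ be the signed distance (with $a=0$) in the rescaled cell, and $\tau_j$ the signed distance (with $a=1+L/d$) of $A\cap O_j$. They are compared through a one-dimensional inequality of \citet{KLM}. If $[\alpha,\alpha+\ell]$ is a side of $Q$, the function $\tilde v(s)=v(\alpha+s\ell)/\ell$ is concave and nonnegative on $[0,1]$. Hence
\[
\frac1{m_j}=\int_0^1\frac{ds'}{\tilde v(s')}\ge\int_s^1\frac{s\,ds'}{s'\,\tilde v(s)}=\frac{s\log(1/s)}{\tilde v(s)} .
\]
Together with the symmetric bound, this gives $\tilde v\ge m_jh/2$, and so $|\tau_j|\le2|\tau_Q|/m_j$ on $Q$. Also $|\tau_j|\le1/m_j$ on $Q$, because $Q$ is mixed. Thus $2\min(|\tau_Q|,1)\ge m_j|\tau_j|$, and Minkowski's inequality gives
\[
\E[S^2]^{1/2}\le C\sum_{j\le j^*}\int_{O_j\cap\{|\tau_j|\le1/m_j\}}e^{-dm_j|\tau_j|}\ +\ 2p_{j^*+1}.
\]
The last term is at most $Cp/(dm)$. For $j\ge2$ the integral is at most $Cp_j\,j(d+L)/(dm_j)$. Indeed, this follows from Lemma \ref{growth} applied with $p_j$ if $dm_j\ge2C_1j(d+L)$, and from $\Vol(O_j)\le p_j$ otherwise. These terms add up to at most $Cp\Lambda/(dm)\le Cp/u$.

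By Lemma \ref{growth}, the term $j=1$ is at most $Cp/u$ when $u\ge u_1$. In all cases it is at most $2pe^{C_1\Lambda/m}\le2pe^{Cd/u}$. Now \eqref{ISvar} gives both bounds.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{upper2}}]
Here $u\le u_1$ and $L\le d$, so $\kappa\asymp\log n$. Let $C_3$ be a large constant and then $\gamma$ a small one, both fixed in step 2. Put $\lambda=\gamma\log n$. Then $\lambda r\asymp uL$, and $\lambda r\le L/100$ for small $\gamma$. The aim is
\[
V\le Cpe^{-\lambda r}/n.
\]
The MC estimator achieves this if $\lambda r$ is bounded, and the estimator $0$ does if $n<p^{-0.99}$. So assume that $n\ge p^{-0.99}$ and that $\lambda r$, hence also $\lambda$ and $L$, exceeds a large constant. Let $B_0=\{\tau<r\}$. Then $A\subset B_0\subset B$, and $\Vol(B)\le2p^{0.98}$ by Lemma \ref{growth}.

\medskip\noindent{\bf 1.} \emph{The walk smooths $\1_A$.} Its kernel $\mathsf K$ is self-adjoint on $L^2(B)$, with spectrum in $[0,1]$. Let $\mathsf Q=T^{-2}\sum_{s,t<T}\mathsf K^{|s-t|}$ and $\psi=\mathsf Q\1_A$, extended by $0$ outside $B$. Then $0\le\psi\le1$ and $\int\psi\le p$, and
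\begin{equation}\label{ZH}
\E[Z_H^2]=\langle\1_{A\setminus H},\mathsf Q\1_{A\setminus H}\rangle\le\int_{A\setminus H}\psi .
\end{equation}
For $\theta\in[0,1]$ one has $T^{-2}\sum\theta^{|s-t|}\le\min\{1,2/(T(1-\theta))\}$. Hence $\langle\psi,(1-\mathsf K)\psi\rangle\le2p/T$.

Put $\tilde\psi({\bf y})=\E[\psi({\bf y}+\delta\xi)]$ and $D({\bf y})^2=\E[(\psi({\bf y}+\delta\xi)-\psi({\bf y}))^2]$. Clearly $|\tilde\psi-\psi|\le D$. The scores of the $\xi_i$ are independent and centered, with variance $\pi^2$. Differentiating the density and using the Cauchy--Schwarz inequality gives
\[
|\nabla\tilde\psi|\le\pi\sqrt d\,D/\delta\le Cd^{3/2}D.
\]

From $B_0$ every proposal lands in $B$. Moreover $\partial\log f/\partial y_i=h'(x_i)$, and the derivative of $h'(x_i)$ in $y_i$ is at most $C(1+|h'(x_i)|)$ in absolute value. Since $\delta\le1/d$, the acceptance probability is therefore at least $c$ on $B_0\cap\{\sum|h'(x_i)|\le Cd\}$. For large $C$, the second condition fails on a volume of at most $e^{-3d}\le p^3$. So $\int_{B_0}D^2\le Cp/T+p^3$, and $\int_{B_0}D\le Cp^{1.44}$. As $d^{3/2}\le p^{-0.375}$ and $e^{\lambda r}\le p^{-0.01}$,
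\begin{equation}\label{smooth}
\int_{B_0}|\tilde\psi-\psi|\le Cp^{1.44},\qquad\int_{B_0}\tilde\psi\le Cp,\qquad e^{\lambda r}\int_{B_0}|\nabla\tilde\psi|\le Cp .
\end{equation}

\medskip\noindent{\bf 2.} \emph{The part that is not diluted is simple.} Truncate $\tau$ to $[0,r]$. For a $1$-Lipschitz $\sigma$ with values in $[0,r]$, put
\[
G=\tilde\psi\,\big(e^{\lambda(\sigma-\tau)}-1\big)_+,\qquad\Phi(\sigma)=\int G,\qquad H=\{\sigma<r\}.
\]
The function $G$ vanishes outside $B_0$, and \eqref{smooth} gives
\begin{equation}\label{gradG}
\int|\nabla G|\le2\lambda\Phi(\sigma)+C\lambda p .
\end{equation}
On $A\setminus H$ one has $G=(e^{\lambda r}-1)\tilde\psi$. By \eqref{ZH} and \eqref{smooth},
\begin{equation}\label{goal}
\Phi(\sigma)\le Cp\quad\Longrightarrow\quad\E[Z_H^2]\le Cpe^{-\lambda r}.
\end{equation}

Suppose first that $\log n\le C_3L$, and take $\sigma\equiv r$, so that $H=\emptyset$. Inequality \eqref{iso} of Appendix \ref{supp} gives $L\Phi\le C\int|\nabla G|$. Since $\lambda\le\gamma C_3L$, inequality \eqref{gradG} yields $\Phi\le Cp$ when $\gamma$ is small.

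Suppose now that $\log n>C_3L$. Proposition \ref{dico} applies with $J=5(\lambda+L)$ and $\eta=10^{-3}$, and gives $\hat G$ with $\int|G-\hat G|\le\eta(2\Phi(\sigma)+Cp)$. Choose $\sigma'$ minimizing $\int\hat Ge^{-\lambda(\sigma-\sigma')}$ among the $1$-Lipschitz functions such that
\[
(\sigma-2/\lambda)_+\le\sigma'\le\sigma,\qquad\Vol\{\sigma'\ne\sigma\}\le2p^{0.98}.
\]
This family is compact for pointwise convergence. The median $\sigma^*$ of $\sigma-2/\lambda$, $\tau$ and $\sigma$ belongs to it, since it differs from $\sigma$ only in $B_0$. Moreover $Ge^{-\lambda(\sigma-\sigma^*)}\le e^{-2}G+\tilde\psi\1_{B_0}$. Hence
\[
\Phi(\sigma')\le\int Ge^{-\lambda(\sigma-\sigma')}\le\int Ge^{-\lambda(\sigma-\sigma^*)}+2\int|G-\hat G|\le\tfrac12\Phi(\sigma)+Cp .
\]
Start from $\sigma\equiv r$, for which $\Phi\le Cp^{0.99}$. After $\lceil L\rceil$ rounds, $\Phi\le Cp$. The resulting $H$ belongs to a list $\mathcal H$ independent of $A$. All members of $\mathcal H$ have volume at most $2\lceil L\rceil p^{0.98}\le Cp^{0.9}$, and $\log|\mathcal H|\le\lceil L\rceil e^{CJ}\le n^{1/4}$ if $C_3$ is large and $\gamma$ small.

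Run $\lceil\sqrt n\,\rceil$ pilot replicates, at a cost of at most $(2T+1)\lceil\sqrt n\,\rceil\le n/4$. Select the $H\in\mathcal H$ with the smallest empirical mean of $Z_H^2$. By Hoeffding's inequality, the expected excess of $\E[Z_H^2]$ over its minimum is at most $Cn^{-1/8}\le Cp^2$. So the conclusion of \eqref{goal} holds on average for the selected set.

\medskip\noindent{\bf 3.} \emph{The estimator.} Let $n'=\lfloor n/4\rfloor$. Estimate $\Vol(A\cap H)$ from $n'$ uniform points of $H$, with variance at most $p\Vol(H)/n'\le Cp^{1.9}/n$. Add the mean of $n'$ fresh replicates $Z_H$, whose variance is on average at most $Cpe^{-\lambda r}/n$.

To respect the budget, test all the starting points first, and replace $T$ by $1$ if more than $n/(8T)$ of them lie in $B$. By stationarity this creates no bias. The expected number of starting points in $B$ is at most $n/(16T)$, and $n/T\ge n^{1/11}/2$. So the replacement has probability at most $e^{-cn/T}\le Cp^2/n$, and it adds at most $Cp^2/n$ to the variance.
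\end{proof}

All the lower bounds follow from one averaging lemma. Its random unions are in the spirit of \citet{T96}.

\begin{lemma}\label{lb}
Let $O,E_1,\dots,E_M$ be lower sets with $\Vol(O)\le p/2$ and $\Vol(E_j\setminus O)\ge\beta/n>0$ for all $j$. Suppose that each point outside $O$ lies in at most $M/(2n)$ of the $E_j$. Then
\[
V\ge c\min\{p^2,\ p\beta/n,\ \beta^2/n\}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=10^{-3}$ and $\mu=\min(\beta/n,\varepsilon p)$. Intersect each $E_j$ with a set $\{x_1\le t_j\}$ so that $\Vol(E_j\setminus O)=\mu$. Let $\nu=\min(\varepsilon p/\mu,n/2)\ge1$ and $\theta=\nu/M$. Since $M\ge2n$, one has $\theta\le1/4$. Let $\zeta_j$ be independent Bernoulli$(\theta)$ variables, and take
\[
A=O\cup\bigcup_{\zeta_j=1}E_j,\qquad g=1-2\cdot\1_A .
\]
At each call ${\bf x}\notin O$, reveal every $\zeta_j$ with ${\bf x}\in E_j$. Let $\mathcal F$ be the final information, including the randomness of the estimator. The set $U$ of unrevealed indices has at least $M/2$ elements. Given $\mathcal F$, the corresponding $\zeta_j$ are still independent Bernoulli$(\theta)$ variables.

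Let $\Delta_j\in[0,\mu]$ be the change in $\Vol(A)$ when $\zeta_j$ goes from $0$ to $1$. A union bound gives $\E[\Delta_j]\ge\mu(1-\nu/(2n))\ge3\mu/4$, so $\E[\sum_{j\in U}\Delta_j]\ge M\mu/4$. By the inequalities of Bessel and Cauchy--Schwarz,
\[
\E\big[\Var[\Vol(A)\mid\mathcal F]\big]\ge\theta(1-\theta)\,\E\Big[\sum_{j\in U}\E[\Delta_j\mid\mathcal F]^2\Big]\ge\frac3{64}\nu\mu^2 .
\]

It remains to discard the event $\Vol(A)>p$. One may assume $\hat p\in[0,p]$. With $Z=\sum\zeta_j-\nu$, on that event $\mu Z>p/4$ and $|\hat p-\Vol(A)|\le4\mu Z$. Its contribution to the risk is thus at most
\[
256\mu^4\E[Z^4]/p^2\le1024\mu^4\nu^2/p^2\le1024\varepsilon^2\nu\mu^2 .
\]
Hence $V\ge c\nu\mu^2$, which is the claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm}}]
The upper bounds are Propositions \ref{upper1} and \ref{upper2}. Let $c_0=1/200$. For the lower bounds we prove that, for all parameters,
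\begin{equation}\label{lb0}
V\ge\frac{cp^2}{n(1+u^2)} .
\end{equation}
This gives (i). It also gives (ii) and (iii) when $u$ is at least any fixed constant, so these need only be proved for small $u$.

\medskip\noindent{\bf 1.} \emph{Case $\log n\le c_0d$ and $L\le d/20$.} Let $k({\bf x})=\#\{i:x_i\le1/2\}$, and let $k_1$ be the least integer with $P(k>k_1)\le p/2$. By Hoeffding's inequality, $d/2\le k_1\le d/2+\sqrt{dL}\le3d/4$. Take $O=\{k>k_1\}$ and the sets $E_I=\{x_i\le1/2\ \forall i\in I\}$, $|I|=\ell$. Here $\ell$ is the least integer with
\[
\phi=\binom{k_1}\ell\Big/\binom d\ell\le\frac1{2n}.
\]
Then $\ell\le9\log n\le d/4$ and $\phi\ge1/(8n)$. A point outside $O$ lies in a fraction at most $\phi$ of the $E_I$. By symmetry,
\[
\Vol(E_I\setminus O)=\E\Big[\1_{\{k\le k_1\}}\binom k\ell\Big/\binom d\ell\Big]\ge\frac\beta n,
\qquad\beta=\frac18\E\big[\1_{\{d/2\le k\le k_1\}}e^{-4\ell(k_1-k)/d}\big].
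\]
Since $P(d/2\le k\le k_1)\ge1/4$,
\begin{equation}\label{beta}
\beta\ge\tfrac1{32}\exp\big(-36\sqrt{L/d}\,\log n\big)\ge cp^{Cu}.
\end{equation}
For small $u$ one has $p^{Cu}\ge p$, and Lemma \ref{lb} gives (ii).

Next let $\varrho=P(k=k_1)/P(k\ge k_1)$. Binomial laws are log-concave, so their hazard rate increases. As $[d/2,k_1]$ contains at most $2\sqrt{dL}$ integers,
\[
(1-\varrho)^{2\sqrt{dL}}\le P(k>k_1)/P(k\ge d/2)\le p.
\]
Thus $k_1$, and hence every integer of $[d/2,k_1]$, has probability at least $cp\sqrt{L/d}$. Keeping the values $k\ge k_1-d/\ell$ gives $\beta\ge c\min(1,p\sqrt{dL}/\ell)\ge c\min(1,p/u)$. This proves \eqref{lb0}.

\medskip\noindent{\bf 2.} \emph{Case $\log n\le c_0d$ and $L>d/20$.} Carry out step 1 with $p_0=e^{-d/20}\le1/2$. By \eqref{beta}, $\beta/n\ge cn^{-10}\ge cp_0$. Shrinking the first coordinate of all the sets by the factor $p/p_0$ multiplies $\Vol(O)$ and $\beta$ by this factor. Lemma \ref{lb} then gives $V\ge cp^2$, which implies every claimed lower bound.

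\medskip\noindent{\bf 3.} \emph{Case $\log n>c_0d$: proof of \eqref{lb0}.} Let $N=\lceil40dn^{1/(d-1)}\rceil\asymp\kappa$. For a mesh $b>0$, consider the lower sets $E_{\bf k}=\{z_i\ge bk_i\ \forall i\}$, where ${\bf k}\in\mathbb Z_+^d$ and $\sum k_i=N-d$. Their number is $M=\binom{N-1}{d-1}\ge2\cdot4^dn$.

Take $O=\{\sum\lfloor z_i/b\rfloor>N-d\}$, and let $Y$ be binomial with parameters $N$ and $1-e^{-b}$. The variables $\lfloor z_i/b\rfloor+1$ are geometric waiting times, so $\Vol(O)=P(Y<d)$. Choose $b$ so that this equals $p/2$. The sets $E_{\bf k}\setminus O$ are disjoint cells of equal volume, with total volume $(d/N)P(Y=d)$. Merge the $E_{\bf k}$ into $2n$ nearly equal groups. Lemma \ref{lb} applies with $\beta=dP(Y=d)/(4N)$. It therefore suffices to show that
\[
\varrho=P(Y=d)/P(Y<d)\ge c\Lambda/d,
\]
since then $\beta\ge cp/u$.

Suppose $L\le4d$. Chernoff's bound gives $\E[Y]\le d+6\Lambda$, so $P(Y<d+j)\ge1/2$ for some integer $j\le C\Lambda$. By log-concavity of the distribution function, $(1+\varrho)^j\ge1/p$. Thus $\varrho\ge cL/\Lambda\ge c\Lambda/d$.

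Suppose $L\ge4d$. From $e^{-bN}=P(Y=0)\le p$ one gets $b\ge L/N$. For $1\le i\le d$,
\[
\frac{P(Y=i)}{P(Y=i-1)}=\frac{N-i+1}i(e^b-1)\ge\frac L{2d}\ge2 .
\]
Thus $\varrho\ge L/(4d)\ge c\Lambda/d$.

\medskip\noindent{\bf 4.} \emph{Case $\log n>c_0d$ and $u$ small.} Then $L>d$, so only (iii) is concerned. Keep the sets $E_{\bf k}$, but take $O=\{|{\bf z}|>s\}$ with $\Vol(O)=p/2$, and $b=s/N$. Since $s\ge L$, the mesh $b\ge c/u$ is large. A point outside $O$ has $\sum\lfloor z_i/b\rfloor\le N$, so it lies in at most $\binom{2d-1}{d-1}\le M/(2n)$ of the $E_{\bf k}$. Furthermore,
\[
\Vol(E_{\bf k}\setminus O)=e^{-b(N-d)}P(|{\bf z}|\le bd)\ge\tfrac12e^{bd-s},
\]
\[
\frac p2=e^{-s}\sum_{i<d}\frac{s^i}{i!}\le e^{-s}\Big(\frac{es}{d-1}\Big)^{d-1}\le e^{-s}(Cb)^{d-1}n .
\]
Hence Lemma \ref{lb} applies with $\beta=pe^{bd/2}\ge pe^{cd/u}$, which proves (iii).
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
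In (a), $L\le\log n\le d$, so $u\asymp\log n/\sqrt{dL}$. Apply (i) and the lower bound of (ii).

In (b), $uL\ge\sqrt{L/(2d)}\,\log n$. If this tends to infinity, then (i) and (ii) bound $nV/p$ by $C\max\{e^{-cuL},pL^2/(uL)^2\}$, which tends to $0$. If $L\log^2n/d$ stays bounded along a subsequence, then $\kappa\asymp\log n$ and $uL$ is bounded. In that case (i) and (ii) both give $V\ge c'p/n$ for some $c'>0$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{mle}}]
The argument adapts that of \citet{HNW}. Take $A=\{|{\bf z}|\ge s\}$ with volume $p$. Since $e^{-d}\le p\le1/2$, one has $d/2\le s\le4d$. A failure point dominates a volume $\prod x_i\le e^{-d/2}$. A safe point dominates a volume $\prod(1-x_i)\le(1-e^{-s/d})^d\le(1-e^{-4})^d$. For small $c$, it follows that $p_k^-\le p/2$ and $p_k^+\ge3/4$ for all $k\le n$. Hence $J_n\le8n/p$.
\end{proof}

\section{Supplementary Material: the dictionary}\label{supp}

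On $\{\pm1\}^N$ with the uniform law, let $\partial_iF$ be half the change of $F$ when coordinate $i$ is flipped, and let $I(F)=\sum_i\|\partial_iF\|_1$. Fourier coefficients are written $\hat F(S)$. The noise operator $\mathsf T_\rho$ multiplies $\hat F(S)$ by $\rho^{|S|}$. It is an average of shifts, so it increases neither $\|F\|_\infty$ nor $I(F)$. Hypercontractivity gives $\|F^{\le r}\|_2^2\le3^r\|F\|_{4/3}^2$ for the part of degree at most $r$ \citep[Chapter 9]{OD}. Entropy and mutual information are written $\mathrm H$ and $\mathrm{MI}$.

The following estimate is the argument of \citet{F98}. Suppose $|F|\le R$, and let $\mathcal A$ consist of the $m$ coordinates with the largest $\|\partial_iF\|_1$ (all of them if $N\le m$). Then
\begin{equation}\label{junta}
\sum_{S\not\subset\mathcal A,\ |S|\le r}\hat F(S)^2\le3^rR\,I(F)\,m^{-1/3}.
\end{equation}
Indeed, the left side is at most $3^r\sum_{i\notin\mathcal A}\|\partial_iF\|_{4/3}^2\le3^rR^{1/2}I(F)^{3/2}m^{-1/2}$. It is also at most $R^2$. Take the geometric mean of these bounds with weights $2/3$ and $1/3$.

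\begin{lemma}\label{core}
For $\eta\in(0,1)$ and $K\ge1$, the class $\{F:|F|\le1,\ I(F)\le K\}$ has an $\eta$-net in $L^2$ whose cardinality has logarithm at most $Ne^{C_\eta K}$.
\end{lemma}

The proof splits the coordinates at random, as do \citet{KKLMS}. The two halves are decorrelated by conditioning, as in \citet{RT}, and recombined in the manner of Smolyak's sparse grids.

\begin{proof}
Let $F$ be uniformly distributed on a finite $\eta$-separated subset of the class. It suffices to bound the size of this subset. Let $k_0$ be a power of two, large in terms of $\eta$, and let $K_*\in[k_0K,2k_0K)$ be a power of two. Below, $k$ runs over the powers of two in $[k_0,K_*]$.

\medskip\noindent{\bf 1.} \emph{Smoothing.} Fix a $C^\infty$ function $\chi:[-1,1]\to[0,1]$, equal to $0$ on $[-1,1/2]$ and to $1$ on $[3/4,1]$. Put $\rho=2^{-1/K_*}$ and $G=\chi(\mathsf T_\rho)F$. Then $G$ has degree at most $K_*$. Since $\sum|S|\hat F(S)^2\le K$, also $\|F-G\|_2^2\le3/k_0$.

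By Jackson's theorem, some polynomial $\chi_k$ of degree at most $\sqrt k$ is within $k^{-10}$ of $\chi$ on $[-1,1]$. Expanding it in Chebyshev polynomials shows that its coefficients have absolute sum at most $R_k=e^{2\sqrt k}$. Hence $G_k=\chi_k(\mathsf T_\rho)F$ satisfies
\[
\|G-G_k\|_2\le k^{-10},\qquad|G_k|\le R_k,\qquad I(G_k)\le R_kK_* .
\]

\medskip\noindent{\bf 2.} \emph{Blocks and messages.} Give each coordinate an independent uniform label of $\log_2(K_*/k_0)$ binary digits. Let $B_k$ be the set of coordinates whose first $\log_2(K_*/k)$ digits vanish. Let $X$ be uniform on the cube, with $F$, $X$ and the labels independent. From now on $\|\cdot\|$ is the $L^2$ norm on this finite probability space, and $G$ also stands for $G(X)$.

Restrict $G_k$ by freezing the coordinates outside $B_k$ at their values in $X$. Let $\mathcal A_k\subset B_k$ be the set of \eqref{junta} for this restriction, with $m=\lceil e^{10k}\rceil$ and ties broken by index. Put $\mathcal A_k^*=\bigcap_{k'\ge k}\mathcal A_{k'}$. Let $\mathcal W_k$ be the $\sigma$-field generated by all the labels, the coordinates of $X$ outside $B_k$, and the sets $\mathcal A^*_{k'}$ for $k'\ge k$. Given $\mathcal W_k$, the vector $X_{B_k}$ is uniform and independent of $F$.

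A \emph{$k$-message} is a function $U$ of $(F,\mathcal W_k)$. Define the nonincreasing function
\[
\Delta_k(t)=\min\big\{\|G-\E[G\mid U,\mathcal W_k,X]\|^2:\ U\text{ a $k$-message},\ \mathrm H(U\mid\mathcal W_k)\le e^t\big\}\le1 .
\]
We claim that
\begin{equation}\label{tail}
\Delta_k(k^3)\le k^{-10}.
\end{equation}
A set of size at most $K_*$ meets $B_k$ in more than $2k$ points with probability at most $e^{-k/3}$. So the part of the restriction of $G$ with degree above $2k$ has norm at most $e^{-k/6}$. The restriction of $G_k$ has expected $I$ at most $kR_k$. By \eqref{junta} with $r=2k$, averaging $G$ over the coordinates in $B_k\setminus\mathcal A_k$ therefore changes it in norm by at most
\[
e^{-k/6}+k^{-10}+\big(9^kkR_k^2e^{-10k/3}\big)^{1/2}\le2k^{-10}.
\]
For $k'\ge k$, averaging over the smaller set $B_k\setminus\mathcal A_{k'}\subset B_{k'}\setminus\mathcal A_{k'}$ costs at most $2k'^{-10}$. Given $(F,\mathcal W_k)$ these averagings are commuting projections, so averaging over $B_k\setminus\mathcal A_k^*$ costs at most $3k^{-10}$.

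Now send the coefficients of the restriction of $G_k$ indexed by $S\subset\mathcal A_k^*$ with $|S|\le2k$, rounded to precision $e^{-11k^2}$. There are at most $e^{21k^2}$ of them, each bounded by $R_k$. This message has entropy at most $e^{k^3}$ and recovers $G$ within $5k^{-10}$. This proves \eqref{tail}.

\medskip\noindent{\bf 3.} \emph{The recursion.} Let $a_{k_0}=k_0^3$ and $a_{2k}=2a_k+k^{2/3}$, so that $k_0^2k\le a_k\le2k_0^2k$. Put $\Psi_k=\sum_{0\le i<k^3}\Delta_k(a_k+i)$. We claim that
\begin{equation}\label{rec}
\Psi_{2k}\le2\Psi_k+1/k .
\end{equation}
Write $\ell=(2k)^3$, $\mathcal V=\mathcal W_{2k}$, $Y=X_{B_k}$ and $Z=X_{B_{2k}\setminus B_k}$. Given $\mathcal V$, the variables $F$, $Y$ and $Z$ are independent.

For $0\le i<\ell$, let $U_i$ consist of $\mathcal A_k^*$ together with an optimal message for $\Delta_k(a_k+i)$. It is a function of $(F,\mathcal V,Z)$. Specifying $\mathcal A_k^*$ inside $\mathcal A_{2k}^*$ takes entropy at most $e^{11k}$, so $\mathrm H(U_i\mid\mathcal V,Z)\le2e^{a_k+i}$. Let $\alpha_i$ be $\E[G\mid U_i,\mathcal V,X]$ truncated to $[-R_k,R_k]$. Truncation moves $G$ by at most $k^{-10}$ in norm. With \eqref{tail}, this gives
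\begin{equation}\label{rows}
\sum_{i<\ell}\|G-\alpha_i\|^2\le\Psi_k+4\ell k^{-10}.
\end{equation}
Flipping digit number $\log_2(K_*/k)$ of every label preserves the probability, $G$ and the $\sigma$-field $\mathcal V$, and it exchanges $Y$ and $Z$. It turns $U_j$ and $\alpha_j$ into variables $U'_j$ and $\alpha'_j$ with the symmetric properties.

For a $2k$-message $M$, let
\[
\Theta(M)=\sum_{i<\ell}e^{-a_k-i}\,\mathrm H(U_i\mid M,\mathcal V,Z)\le2\ell .
\]
Put $\Gamma=\exp(k^{2/3}/2)$ and $b_s=\Gamma e^{2a_k+s}$, and let $M_{-1}$ be constant. For $0\le s<\ell$, let $M_s$ minimize
\[
\mathrm H(M\mid M_{s-1},\mathcal V)+b_s\Theta(M)
\]
among the $2k$-messages $M$ that determine $M_{s-1}$. Comparison with $M=M_{s-1}$ gives $\mathrm H(M_s\mid M_{s-1},\mathcal V)\le2\ell b_s$. Hence $\mathrm H(M_s\mid\mathcal V)\le4\ell b_s\le e^{a_{2k}+s}$.

Let $\mathcal G_s$ be generated by $(M_s,\mathcal V,X)$, and let $\mathcal G_\ell$ be the full $\sigma$-field. For a fixed point $x$ of the cube, replacing $Y$ by $x_{B_k}$ in $U_j'$ gives a $2k$-message, which may be appended to $M_s$. Use the minimality of $M_s$ and average over $x$ to get
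\[
b_se^{-a_k-i}\,\mathrm{MI}(U_i;U_j'\mid\mathcal G_s)\le\mathrm H(U'_j\mid\mathcal V,Y)\le2e^{a_k+j}.
\]
For $i+j\le s$ the mutual information is thus at most $2/\Gamma$. Pinsker's inequality gives
\[
\big|\E[\mathrm{Cov}(\alpha_i,\alpha_j'\mid\mathcal G_s)]\big|\le2R_k^2\Gamma^{-1/2}\le k^{-10},
\]
and this is trivially true for $s=\ell$.

Let $\Pi_s=\E[\,\cdot\mid\mathcal G_{s+1}]-\E[\,\cdot\mid\mathcal G_s]$. These are mutually orthogonal projections. For $i+j=s<\ell$, the previous bound at $s$ and $s+1$ gives $\langle\Pi_s\alpha_i,\Pi_s\alpha'_j\rangle\le2k^{-10}$. In any Hilbert space,
\[
\|q\|^2=\|q-\alpha\|^2+\|q-\alpha'\|^2+2\langle\alpha,\alpha'\rangle-\|q-\alpha-\alpha'\|^2 .
\]
Therefore
\[
\|\Pi_sG\|^2\le\|\Pi_s(G-\alpha_i)\|^2+\|\Pi_s(G-\alpha'_j)\|^2+4k^{-10}.
\]
Summing over $i+j<\ell$ and using \eqref{rows},
\[
\Psi_{2k}\le\sum_{s<\ell}\|G-\E[G\mid\mathcal G_s]\|^2=\sum_{i+j<\ell}\|\Pi_{i+j}G\|^2\le2\Psi_k+(8\ell+4\ell^2)k^{-10}.
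\]
This proves \eqref{rec}.

\medskip\noindent{\bf 4.} \emph{Conclusion.} By \eqref{tail}, $\Psi_{k_0}\le k_0^{-7}$, and then \eqref{rec} gives $\Psi_{K_*}\le K_*$. By monotonicity, $\Delta_{K_*}(a_{K_*}+k_0K_*)\le1/k_0$. Add $\mathcal A_{K_*}$ to the corresponding message. Given the labels, it now has entropy at most $N+e^{3k_0^2K_*}$, and it recovers $F$ with mean squared $L^2$ error at most $8/k_0$. If $k_0\ge64/\eta^2$, it identifies $F$ with probability at least $1/2$. By Fano's inequality, the logarithm of the size of the separated set is at most $2(N+e^{3k_0^2K_*}+\log2)$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{dico}}]
One may assume $\eta\le1/100$, and it suffices to obtain the bound with $C\eta$ in place of $\eta$. We use Maurey's sampling argument: a convex combination of functions bounded by $1$ is within $q^{-1/2}$, in $L^2$, of an average of $q$ of them.

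\medskip\noindent{\bf 1.} \emph{Indicators on the discrete cube.} Take the net of Lemma \ref{core} for $K=J/\eta$. Add the constant $1$, and close the result under negation and the $2^N$ shifts. Call this set $\mathcal N$. Let $\mathcal D_0$ consist of the indicators of $\{7\bar F\ge1/2\}$, where $\bar F$ is an average of $\lceil49e^J/\eta^2\rceil$ elements of $\mathcal N$.

Let $\varphi$ be $\{0,1\}$-valued with mean $\bar\varphi$, and put $\mu=\bar\varphi+I(\varphi)/J+e^{-J}$. We claim that $\varphi$ is within $\eta\mu$ of $\mathcal D_0$ in $L^1$. This is trivial if $\mu\ge1/\eta$. Otherwise let $m=\max(1,\lfloor1/\mu\rfloor)$, so that $1/m\le2\mu$. Draw independent uniform shifts $s_1,\dots,s_m$, and put $F(x)=\max_j\varphi(s_jx)$. Then $I(F)\le J/\eta$, so some $F'\in\mathcal N$ has $\|F-F'\|_2\le\eta$. Moreover
\[
\E[F\mid s_j]-\E[F]=\vartheta\,\big(\varphi(s_j\,\cdot)-\bar\varphi\big),\qquad\vartheta=(1-\bar\varphi)^{m-1}\ge1/e .
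\]
The $m$ variables $\E[F-F'\mid s_j]-\E[F-F']$ are orthogonal. So for some $j$ and some value of $s_j$,
\[
\big\|\vartheta\big(\varphi(s_j\,\cdot)-\bar\varphi\big)-\E[F'\mid s_j]+\E[F']\big\|_2^2\le\eta^2/m\le2\eta^2\mu .
\]
Undoing the shift, $\varphi$ is within $4\eta\sqrt\mu$ of $7\,\mathrm{conv}(\mathcal N)$ in $L^2$, hence within $5\eta\sqrt\mu$ of some $7\bar F$. Thresholding at $1/2$ leaves an $L^1$ error of at most $100\eta^2\mu\le\eta\mu$.

\medskip\noindent{\bf 2.} \emph{Functions with values in $[0,1]$.} One has $\varphi=\int_0^1\1_{\{\varphi>t\}}dt$ and $I(\varphi)=\int_0^1I(\1_{\{\varphi>t\}})dt$. Apply step 1 to each level set, then Maurey's argument with $q=\lceil e^{2J}/\eta^2\rceil$. This gives a dictionary, whose cardinality has logarithm at most $Ne^{C_\eta J}$, which approximates every such $\varphi$ in $L^1$ within $2\eta(\|\varphi\|_1+I(\varphi)/J+e^{-J})$.

\medskip\noindent{\bf 3.} \emph{The continuous cube.} For even $r$, let $G^{(r)}$ be the average of $G$ over dyadic cubes of side $2^{-r}$ in ${\bf x}$. It is a function of $N=dr$ binary digits. The $l$-th digit of $x_i$ contributes at most $\int\min(2^{-l},x_i,1-x_i)\,|\partial G/\partial x_i|$ to $I(G^{(r)})$. Since $\sum_l\min(2^{-l},x,1-x)\le Ch(x)$,
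\begin{equation}\label{bits}
I(G^{(r)})\le C\int|\nabla G| .
\end{equation}
Outside a set of volume $2d2^{-r/2}$, all the $h(x_i)$ are at least $c2^{-r/2}$. Hence $\int|G-G^{(r)}|\le Cde^J2^{-r/2}$, which is at most $\eta e^{-J}$ for some $r\le C_\eta J$. Applying step 2 to $e^{-J}G^{(r)}$, with $2J$ in place of $J$, proves the proposition.
\end{proof}

Finally, \eqref{bits} yields the isoperimetric inequality used in the proof of Proposition \ref{upper2}. For $\varphi\ge0$, let $\mathrm{Ent}(\varphi)=\E[\varphi\log\varphi]-\E[\varphi]\log\E[\varphi]$. On a two-point space, $\mathrm{Ent}(\varphi)\le I(\varphi)$ by convexity. Subadditivity of entropy extends this to $\{\pm1\}^N$. Apply it to $G^{(r)}$, let $r\to\infty$, and use Jensen's inequality. For every bounded Lipschitz $G\ge0$, not identically zero, this gives
\begin{equation}\label{iso}
\log\frac1{\Vol\{G>0\}}\int G\ \le\ \mathrm{Ent}(G)\ \le\ C\int|\nabla G| .
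\end{equation}

\end{document}
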